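# OPTIMAL CONVERGENCE RATES FOR EXTREME LORENTZ AND OTHER CONE EIGENVALUE PROBLEMS WITH GAUSSIAN MATRICES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Shen, Yang, and Júdice solve the extreme Lorentz eigenvalue problem by a Lanczos method, test it on symmetric Gaussian matrices, and propose extending it to several Lorentz cones. We determine how far the method can be improved or extended on these matrices. For every nonzero closed convex cone in $\mathbb R^n$, we find the smallest expected error of a feasible vector computed from $k$ adaptive matrix-vector products. The formula is sharp up to absolute constant factors and an additive remainder, which tends to zero when $k\log n$ is negligible compared with the statistical dimension of the cone. When $n\to\infty$ before $k\to\infty$, we obtain three conclusions. On a self-dual cone no method converges faster than $2^{-k}$, and on the Lorentz cone the single-vector Lanczos method is optimal to within one product. On products of three-dimensional Lorentz cones, the optimal convergence factor is $1-(\sqrt2-\ln(1+\sqrt2))/6\approx0.911$. On these products, block Krylov methods of fixed block size do not converge, however the answer is extracted.

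**Key words.** Lorentz eigenvalue problem, Lanczos method, matrix-vector complexity, convex cone, random matrix

**AMS subject classifications.** 65F15, 90C33, 68Q17, 60B20

## 1. Introduction.

Let $A\in\mathbb R^{n\times n}$ be symmetric and let $K\ne\{0\}$ be a closed convex cone in $\mathbb R^n$. The extreme eigenvalue of $A$ on $K$ is

$$\lambda_1=\min\{q_A(x)\triangleq x^{\rm T}Ax:\ \|x\|=1,\ x\in K\}.\tag{1.1}$$

For the Lorentz cone $\mathbb K^n=\{(s,z)\in\mathbb R\times\mathbb R^{n-1}:\|z\|\le s\}$, Zhang, Shen, Yang, and Júdice [15] solve (1.1) by a Rayleigh–Ritz procedure, LaLoEig, on a block Krylov subspace containing the axis $e_1$. They prove a geometric error bound [15, Theorem 4.2], and they name products of Lorentz cones (see [8]) as a target for future Lanczos methods.

We ask whether a different use of the products with $A$ can converge faster, and what remains of the convergence on other cones. We answer both questions for the first family of test matrices in [15, section 5.1]. After scaling, this is the Gaussian orthogonal ensemble (GOE),

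$$A=(G+G^{\rm T})/\sqrt2,\qquad G_{ij}\ \text{independent }N(0,1).\tag{1.2}$$

**The matrix $A$ has the law (1.2) throughout the paper.** Let $\Pi$ be the Euclidean projection onto $K$ and let $g$ be a standard Gaussian vector. The number $\delta=\mathbb E\|\Pi g\|^2\in[1/2,n]$ is the *statistical dimension* of $K$ [1]. We shall see that $\mathbb E\lambda_1\sim-2\sqrt\delta$ as $\delta\to\infty$, which explains the normalization below.

DEFINITION 1.1. *Let $1\le k\le n$. A $k$-product method has a random seed $\omega$ independent of $A$. It chooses orthonormal vectors $u_1,\dots,u_k$, where $u_j$ is a measurable function of $\omega,Au_1,\dots,Au_{j-1}$. It returns a unit vector $x\in K$ that is a measurable function of $\omega,Au_1,\dots,Au_k$. Its error is*

$$\operatorname{err}=\frac{\mathbb E\,(q_A(x)-\lambda_1)}{2\sqrt\delta}.$$

*It is a Krylov method of block size $b$ if $u_j\in\mathcal V_0+\operatorname{span}(Au_1,\dots,Au_{j-1})$ for all $j$, where the subspace $\mathcal V_0$ depends only on $\omega$ and has dimension at most $b$.*

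Orthonormality is no restriction, since the product with any combination of earlier queries is already known. Arithmetic is exact, and only products with $A$ are counted. The output of a Krylov method need not lie in the Krylov subspace.

Lower bounds are known for several related problems. Carmon and Duchi [4] give worst-case bounds for Krylov and other deterministic methods on the trust-region subproblem. Randomized methods are treated in [12] for the ordinary eigenvalue problem and in [6] for linear systems. Polynomial approximation of the unconstrained extreme GOE eigenpair is studied in [16].

The closest earlier work on (1.1) with Gaussian data is that of Montanari and Richard [10]; see also [7]. For the nonnegative orthant, they find the limiting optimum by combining a Gaussian comparison with a message passing algorithm. For estimating a planted signal, the best first-order method with a fixed number of steps is identified in [5, 11] through a scalar recursion. Our algorithm adapts the idea of incremental message passing, due to Montanari [9]. To our knowledge, these works do not give the optimal rate for (1.1) on a general cone or on products of Lorentz cones.

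Our answer is expressed through one function of the cone. For jointly Gaussian standard vectors $g,g'$ with $\mathbb E\,g'g^{\rm T}=(1-t)I$, put

$$\varphi(t)=\frac{\mathbb E\|\Pi g-\Pi g'\|^2}{2\delta},\qquad 0\le t\le1,$$

and define

$$\tau_0=1,\qquad\tau_j=\varphi(\tau_{j-1}),\qquad \varepsilon_k=\Big(\sum_{j=1}^k\tau_j^{-1/2}\Big)^{-2},\tag{1.3}$$

$$\gamma=\frac\delta n,\qquad \nu=\tau_1-\gamma,\qquad \rho=\sqrt{\frac{k\ln(2n)}\delta}+\delta^{-2/5}.\tag{1.4}$$

For every cone, the least error of a $k$-product method lies between $\varepsilon_k/4-C\rho$ and $C(\varepsilon_k+\rho)$, where $C$ is an absolute constant. For Krylov methods of bounded block size, the same holds with $\max\{\varepsilon_k,\nu\}$ in place of $\varepsilon_k$. For self-dual cones we also prove a lower bound that loses no constant factor. LaLoEig attains it on $\mathbb K^n$ with one extra product, up to $O(\rho)$.

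The remainder $\rho$ is additive. Hence, when $\varepsilon_k$ decays geometrically, the bounds match only for $k=O(\log n)$. This suffices to identify the best dimension-independent rate, but it does not describe arbitrarily high accuracy at fixed $n$.

Section 2 reduces an arbitrary method to a sequence of independent Gaussian vectors. Section 3 gives the algorithms, and section 4 proves the lower bounds. Products of Lorentz cones are treated in section 5, and section 6 concludes.

**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms, and $C$ for absolute constants that may change from line to line. The orthogonal projector onto $\operatorname{span}(u_1,\dots,u_j)$ is $P_j$, with $P_0=0$ and $P_j^\perp=I-P_j$. We set $U=[u_1,\dots,u_k]$. For a unit vector $\beta\in\mathbb R^k$, put $t_j=t_j(\beta)=\sum_{i>j}\beta_i^2$, so that $t_0=1$ and $t_k=0$.

## 2. Reducing the problem to Gaussian vectors.

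### 2.1. Preliminary results.

The map $\Pi$ is 1-Lipschitz, and Moreau's decomposition gives

$$h^{\rm T}\Pi h=\|\Pi h\|^2,\qquad x^{\rm T}h\le x^{\rm T}\Pi h\quad(x\in K).\tag{2.1}$$

It also gives $\delta=n/2$ when $K$ is self-dual. We use the following standard facts [3, 14].

* If $F$ is a real $L$-Lipschitz function of a standard Gaussian vector, then $\operatorname{Var}F\le L^2$. Each of the events $\pm(F-\mathbb EF)>Ls$ has probability at most $e^{-s^2/2}$. If also $F\ge0$ and $v=\mathbb EF^2$, the variance bound implies
$$\sqrt v-L\le\mathbb EF\le\sqrt v,\qquad\mathbb E(F-\sqrt v)^2\le2L^2.\tag{2.2}$$
* An $N\times k$ standard Gaussian matrix $X$ with $k\le N$ satisfies $\mathbb E\|X\|\le2\sqrt N$ and $\mathbb E\|X^{\rm T}X/N-I\|\le C\sqrt{k/N}$.

For unit vectors $x,y$ we have
$$\mathbb E(q_A(x)-q_A(y))^2=4\big(1-(x^{\rm T}y)^2\big)\le\mathbb E(2g^{\rm T}x-2g^{\rm T}y)^2.$$
As in [10], the Sudakov–Fernique inequality and (2.1) therefore give

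$$\mathbb E\lambda_1\ge-2\,\mathbb E\|\Pi g\|\ge-2\sqrt\delta.\tag{2.3}$$

LEMMA 2.1. *Let $F:\mathbb R^n\to\mathbb R^n$ be $L$-Lipschitz, let $v=\mathbb E\|F(g)-\mathbb EF(g)\|^2$, and let $\mathcal V$ be a fixed subspace of dimension at most $r$. For $s\ge0$, with probability at least $1-e^{-s^2/2}$,*
$$\operatorname{dist}(F(g),\mathcal V)\ge\sqrt v-L\big(\sqrt{r+1}+s\big).$$

*Proof.* Let $D$ denote the distance. Each coordinate of $F(g)$ along an orthonormal basis of $\mathcal V$ has variance at most $L^2$, so $\mathbb ED^2\ge v-rL^2$. Since $D$ is $L$-Lipschitz, $(\mathbb ED)^2\ge v-(r+1)L^2$. Gaussian concentration completes the proof. ∎

### 2.2. The function $\varphi$.

Define the smoothed projection $M_t(h)=\mathbb E\,\Pi(h+\sqrt t\,g)$. Since $\Pi$ is the 1-Lipschitz gradient of the convex function $\|\Pi h\|^2/2$, its Jacobian $J$ exists almost everywhere and is symmetric with eigenvalues in $[0,1]$. Gaussian integration by parts and (2.1) give $\mathbb E\operatorname{tr}J(g)=\delta$. Put

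$$\sigma=\frac{\mathbb E\operatorname{tr}J(g)^2}{\delta}\le1.\tag{2.4}$$

PROPOSITION 2.1. *There is a probability sequence $(p_\ell)_{\ell\ge0}$ such that*

$$\varphi(t)=1-\sum_{\ell\ge0}p_\ell(1-t)^\ell,\qquad p_1>0,\qquad\sum_\ell\ell p_\ell\le1.\tag{2.5}$$

*Moreover, $\varphi'(0)=\sigma$, $\gamma t\le\varphi(t)\le\sigma t$, and*

$$\mathbb E\|M_t(\sqrt{1-t}\,g)\|^2=\delta(1-\varphi(t)),\qquad \mathbb E\|\Pi g-\mathbb E\Pi g-\gamma g\|^2=\nu\delta.\tag{2.6}$$

*Proof.* Write $\Pi=\sum_\ell\Pi_\ell$, where the coordinates of $\Pi_\ell$ are combinations of Hermite polynomials of total degree $\ell$. Set $p_\ell=\mathbb E\|\Pi_\ell(g)\|^2/\delta$. Mehler's formula gives the series in (2.5) and the first identity in (2.6).

The Hermite expansion of the derivative gives $\sum\ell p_\ell=\sigma$ and
$$p_1\delta=\|\mathbb EJ\|_F^2\ge(\operatorname{tr}\mathbb EJ)^2/n=\gamma\delta.$$
The claims about $\varphi$ follow. Finally, the left side of the second identity in (2.6) equals $\delta\tau_1-2\gamma\delta+\gamma^2n=\nu\delta$. ∎

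Thus $\nu\in[0,1]$ measures how far $\Pi$ is from a constant vector plus a multiple of the identity. Also $\gamma^j\le\tau_j\le1$, so $\varepsilon_k\le k^{-2}$.

By (2.5), $\varphi$ is increasing and concave, with $\varphi(0)=0$. Hence the increasing function $\psi(s)=\sqrt{\varphi(s^2)}$ satisfies

$$\psi(s)\le s,\qquad\psi(rs)\ge r\psi(s)\qquad(0\le r,s\le1).\tag{2.7}$$

In particular, $\psi$ is 1-Lipschitz.

### 2.3. What $k$ products reveal.

The next lemma is a form of the usual Gaussian conditioning argument; compare [2, 12]. Let $\xi_1,\dots,\xi_k$ be independent standard Gaussian vectors, independent of $(\omega,A)$, and define

$$g_j=-P_j^\perp Au_j-\frac{u_j^{\rm T}Au_j}{\sqrt2}\,u_j+P_{j-1}\xi_j.\tag{2.8}$$

Let $\mathcal F_j$ be generated by $\omega,g_1,\dots,g_j$. By symmetry of $A$, the earlier products determine $P_{j-1}Au_j$, and $g_j$ determines the rest of $Au_j$. So for every method, $u_j$ is $\mathcal F_{j-1}$-measurable and $x$ is $\mathcal F_k$-measurable. Put

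$$\Gamma=[g_1,\dots,g_k],\qquad a=U^{\rm T}x,\qquad S=a^{\rm T}\Gamma^{\rm T}x.$$

Let $R$ be the upper triangular matrix with $R_{ij}=u_i^{\rm T}g_j$ for $i\le j$.

LEMMA 2.2. *Suppose the $u_j$ are orthonormal, each $u_j$ is $\mathcal F_{j-1}$-measurable, and $x$ is an $\mathcal F_k$-measurable unit vector. Then $g_j$ is standard Gaussian and independent of $\mathcal F_{j-1}$. Furthermore, $\mathbb E\|R\|\le2\sqrt k$ and*

$$|\mathbb E\,q_A(x)+2\,\mathbb ES|\le7\sqrt k.\tag{2.9}$$

*Proof.* We show by induction that, given $\mathcal F_j$, the matrix $P_j^\perp AP_j^\perp$ is a GOE matrix on the range of $P_j^\perp$. Assume this for $j-1$ and condition on $\mathcal F_{j-1}$. By orthogonal invariance, $u_j^{\rm T}Au_j$, $P_j^\perp Au_j$, and $P_j^\perp AP_j^\perp$ are independent. Their laws are $N(0,2)$, $N(0,P_j^\perp)$, and GOE on the range of $P_j^\perp$. Since $\xi_j$ is independent of them, this proves both the induction step and the claim about $g_j$.

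It follows that the entries $R_{ij}$, $i\le j$, are independent $N(0,1)$ variables. Thus $R$ is a conditional expectation of a full $k\times k$ Gaussian matrix, and Jensen's inequality gives $\mathbb E\|R\|\le2\sqrt k$.

Summing the differences $P_{j-1}^\perp AP_{j-1}^\perp-P_j^\perp AP_j^\perp$ yields

$$\begin{aligned}-q_A(x)+x^{\rm T}P_k^\perp AP_k^\perp x&=\sum_{j=1}^k\big(2a_j\,x^{\rm T}P_j^\perp g_j+\sqrt2\,a_j^2R_{jj}\big)\\&=2S-2a^{\rm T}Ra+\sqrt2\sum_ja_j^2R_{jj}.\end{aligned}$$

The second term on the left has mean zero given $\mathcal F_k$. The last two terms on the right are together at most $(2+\sqrt2)\|R\|$ in absolute value. ∎

## 3. Two methods for the cone eigenvalue problem.

### 3.1. Algorithmic framework.

By (2.9), a good method makes $S=x^{\rm T}\Gamma a$ large. This requires $x$ to point along $\Pi(\Gamma a)$ and also to lie nearly in the span of the queries. Algorithm 3.1 fixes a target $\beta$ for $a$. At each step it queries the new part of its current prediction of $\Pi(\Gamma\beta)$.

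---

**Algorithm 3.1** Smoothed projection method for (1.1)

**Input:** the matrix $A$, the cone $K$, and a unit vector $\beta\in\mathbb R^k$.
**Output:** a unit vector $x\in K$.

1. Set $h_0=0$.
2. For $j=1,\dots,k$:
   * (a) set $m_{j-1}=M_{t_{j-1}}(h_{j-1})$ and $u_j=P_{j-1}^\perp m_{j-1}/\|P_{j-1}^\perp m_{j-1}\|$;
   * (b) compute $Au_j$, draw $\xi_j$, form $g_j$ by (2.8), and set $h_j=h_{j-1}+\beta_jg_j$.
3. Set $m_k=\Pi h_k$ and return $x=m_k/\|m_k\|$.

---

*Remark* 3.1.

1. If the denominator in step 2(a) vanishes, a fixed measurable rule selects a unit vector in the range of $P_{j-1}^\perp$. If $m_k=0$, the output is a fixed unit vector $x_0\in K$.
2. This is a $k$-product method whose seed consists of the $\xi_j$. For its analysis, Lemma 2.2 applies with these same $\xi_j$ and with trivial $\omega$.
3. Evaluating $M_t$ requires no product with $A$. For a product of cones it is done factor by factor.

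### 3.2. Choice of the weights.

Given $\beta$, define nonnegative numbers $\alpha_1,\dots,\alpha_{k+1}$ by

$$\alpha_1^2=1-\varphi(1),\qquad\alpha_{j+1}^2=\varphi(t_{j-1})-\varphi(t_j)\quad(1\le j\le k).$$

Their squares sum to one. With $\beta_{k+1}=0$, put

$$H(\beta)=\sum_{j=1}^{k+1}(\alpha_j-\beta_j)^2,\qquad\text{so that}\qquad\sum_{j=1}^k\alpha_j\beta_j=1-\frac{H(\beta)}2.\tag{3.1}$$

LEMMA 3.1. *Let $\varphi$ be any function of the form (2.5), and define $\varepsilon_k$ by (1.3). There is a unit vector $\beta\ge0$ with $H(\beta)\le C\varepsilon_k$.*

*Proof.* Put $\eta_j=1-\tau_{j+1}/\tau_j$. By concavity of $\varphi$, this sequence is nonincreasing. The function $1-\varphi'$ is nonnegative, nondecreasing, and concave, and its average over $[0,\tau_j]$ is $\eta_j$. Hence

$$1-2\eta_j\le\varphi'(t)\le1\qquad(0\le t\le\tau_j).\tag{3.2}$$

Let $L$ be the largest integer in $[1,k]$ with $(L-1)\eta_{k-L}\le1/2$, and put $i=k-L$. If $i\ge1$, maximality gives $\eta_j>1/(2L)$ for all $j<i$. Therefore $\tau_j^{-1/2}\le(1-\frac1{4L})^{i-j}\tau_i^{-1/2}$ for $j\le i$. These terms contribute at most $4L\tau_k^{-1/2}$ to the sum in (1.3). The remaining terms contribute at most $L\tau_k^{-1/2}$. Thus $\varepsilon_k\ge\tau_k/(25L^2)$, and it suffices to achieve $H(\beta)\le C\tau_k/L^2$.

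Set $\beta_j^2=\tau_{j-1}-\tau_j$ for $j\le i$. The remaining $L$ weights must have squares summing to $\tau\triangleq\tau_i$. However they are chosen, $\alpha_j=\beta_j$ for $j\le i$ and $\alpha_{i+1}^2=\eta\tau$, where $\eta\triangleq\eta_i$.

If $L=1$, take $\beta_k=\sqrt\tau$. Then $(\beta_k-\alpha_k)^2\le\beta_k^2-\alpha_k^2=\tau_k$ and $\alpha_{k+1}^2=\tau_k$, so $H(\beta)\le2\tau_k$.

If $L\ge2$, then $\eta\le1/L$, and so $\tau_k\ge(1-1/L)^L\tau\ge\tau/4$. Take

$$\beta_{i+1+\ell}=\Big(1-\frac\ell L\Big)\Big(\sqrt{\eta\tau}+B\frac\ell L\Big),\qquad0\le\ell\le L.$$

For $B=0$ the squares sum to at most $L\eta\tau\le\tau$, so some $B\ge0$ makes their sum equal to $\tau$. Since
$$\sum_{\ell=0}^L(\ell/L)^2(1-\ell/L)^2=\frac{L-L^{-3}}{30}\ge\frac L{32},$$
we have $B\le6\sqrt{\tau/L}$.

Now $\beta_{i+1}=\alpha_{i+1}$. For $i+1\le j\le k$, the formula for the weights and (3.2) give

$$|\beta_{j+1}-\beta_j|\le7\sqrt\tau\,L^{-3/2},\qquad|\alpha_{j+1}-\beta_j|\le2\eta\beta_j.$$

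By the triangle inequality, $\sqrt{H(\beta)}\le7\sqrt\tau/L+2\eta\sqrt\tau\le18\sqrt{\tau_k}/L$. ∎

### 3.3. Accuracy of the method.

THEOREM 3.1. *Let $A$ have the law (1.2). For every nonzero closed convex cone $K$ and every $1\le k\le n$, Algorithm 3.1 with the weights of Lemma 3.1 satisfies*

$$\mathbb E\,q_A(x)\le-2\sqrt\delta\,(1-C\varepsilon_k)+C\sqrt k.\tag{3.3}$$

*In particular, $\operatorname{err}\le C(\varepsilon_k+\rho)$.*

*Proof.* The vector $h=h_k=\Gamma\beta$ is standard Gaussian. By (2.2),

$$\mathbb E\|\sqrt\delta\,x-m_k\|=\mathbb E\big|\sqrt\delta-\|\Pi h\|\big|\le\sqrt2.\tag{3.4}$$

Write $\Gamma^{\rm T}x=(h^{\rm T}x)\beta+(I-\beta\beta^{\rm T})\Gamma^{\rm T}x$. The matrix $\Gamma(I-\beta\beta^{\rm T})$ is independent of $h$, and $x$ is a function of $h$. So the second summand has mean square norm $k-1$. By (2.1), $h^{\rm T}x$ differs from $\|\Pi h\|$ by at most $|h^{\rm T}x_0|$. Consequently,

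$$\mathbb E\|\Gamma^{\rm T}x-\sqrt\delta\,\beta\|\le C\sqrt k,\qquad\mathbb ES\ge\sqrt\delta\;\mathbb E\,a^{\rm T}\beta-C\sqrt k.\tag{3.5}$$

It remains to estimate $a$. We have $m_j=\mathbb E[m_k\mid\mathcal F_j]$. Put $m_{-1}=0$ and $\Delta_j=m_{j-1}-m_{j-2}$. Orthogonality of martingale increments and (2.6) give $\mathbb E\|\Delta_j\|^2=\delta\alpha_j^2$. Since $m_{j-2}$ lies in the range of $P_{j-1}$, we have $u_j^{\rm T}m_{j-1}=\|P_{j-1}^\perp\Delta_j\|$. Hence

$$|u_j^{\rm T}m_k-\sqrt\delta\,\alpha_j|\le|u_j^{\rm T}(m_k-m_{j-1})|+\|P_{j-1}\Delta_j\|+\big|\|\Delta_j\|-\sqrt\delta\,\alpha_j\big|.$$

We bound the mean squares of the three terms.

* Given $\mathcal F_{j-1}$, the variable $u_j^{\rm T}(m_k-m_{j-1})$ is centered and 1-Lipschitz in $(g_j,\dots,g_k)$. Its mean square is at most 1.
* The second term vanishes for $j=1$. For $j\ge2$, given $\mathcal F_{j-2}$, the projector $P_{j-1}$ is fixed, and $\Delta_j$ is centered and $\beta_{j-1}$-Lipschitz in $g_{j-1}$. The mean square is at most $k\beta_{j-1}^2$.
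* The norm $\|\Delta_j\|$ is 2-Lipschitz in $(g_1,\dots,g_k)$. By (2.2), the third term has mean square at most 8.

Summing over $j$ gives $\mathbb E\sum_j(u_j^{\rm T}m_k-\sqrt\delta\alpha_j)^2\le30k$. Together with (3.1), (3.4), and (3.5), this yields
$$\mathbb ES\ge\sqrt\delta\,(1-H(\beta)/2)-C\sqrt k.$$
Lemmas 2.2 and 3.1 now give (3.3), and (2.3) gives the bound on the error. ∎

COROLLARY 3.1. *Under (1.2), $0\le\mathbb E\lambda_1+2\sqrt\delta\le C\delta^{1/10}$. Every $k$-product method therefore satisfies*

$$\big|\operatorname{err}-(1-\mathbb ES/\sqrt\delta)\big|\le C\rho.\tag{3.6}$$

*Proof.* Apply (3.3) with $\lceil\delta^{1/5}\rceil$ products, using $\varepsilon_k\le k^{-2}$ and $\lambda_1\le q_A(x)$. Then use (2.3) and (2.9). ∎

### 3.4. A Lanczos variant.

Keep the first query of Algorithm 3.1, which is along $m_0=\mathbb E\Pi g$, and replace the later queries by

$$u_{j+1}=P_j^\perp g_j/\chi_j,\qquad\chi_j=\|P_j^\perp g_j\|.\tag{3.7}$$

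Since $P_j^\perp g_j=-P_j^\perp Au_j$, these are the Lanczos vectors up to sign. The variant is thus a Krylov method of block size one, ending with a projection onto $K$. The variable $\chi_j$ has the chi distribution with $n-j$ degrees of freedom, so (2.2) gives

$$\mathbb E\max_{j\le k}|\chi_j-\sqrt n|\le\sqrt{2k}+k/\sqrt n\le3\sqrt k.\tag{3.8}$$

THEOREM 3.2. *Under the assumptions of Theorem 3.1, choose $\beta$ by applying Lemma 3.1 to the function $t\mapsto\gamma t$. Then the Lanczos variant has $\operatorname{err}\le C(\varepsilon_k+\nu+\rho)$.*

*Proof.* In this proof $\alpha$ and $H=H(\beta)$ refer to the function $\gamma t$. Thus $\alpha_1=\sqrt{1-\gamma}$ and $\alpha_{j+1}=\sqrt\gamma\,\beta_j$. Since $\gamma^j\le\tau_j$, we have $H\le C\varepsilon_k$.

Estimates (3.4) and (3.5) did not use the rule for choosing queries, so they remain valid. For $j<k$, equation (3.7) gives
$$\sqrt n\,a_{j+1}=(\Gamma^{\rm T}x)_j-(R^{\rm T}a)_j+(\sqrt n-\chi_j)a_{j+1}.$$
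By (3.5), (3.8), and Lemma 2.2, the mean distance between $(a_2,\dots,a_k)$ and $(\alpha_2,\dots,\alpha_k)$ is at most $C\sqrt{k/n}$.

Next, $u_1^{\rm T}m_k$ has variance at most one and mean $\|m_0\|=\sqrt{\delta(1-\gamma-\nu)}$. Put $\kappa=\sqrt{1-\gamma}-\sqrt{1-\gamma-\nu}$. By (3.4), $\mathbb E|a_1-(\alpha_1-\kappa)|\le C/\sqrt\delta$. Therefore
$$\mathbb ES/\sqrt\delta\ge1-H/2-\beta_1\kappa-C\sqrt{k/\delta}.$$
Since $\alpha_1\kappa\le\nu$ and $\kappa\le\sqrt\nu$, we have $\beta_1\kappa\le\nu+\sqrt{H\nu}\le(3\nu+H)/2$. Now apply (3.6). ∎

## 4. Lower bounds.

A method may choose its coefficient vector $a$ after seeing all the products. We therefore need estimates that hold simultaneously for all unit vectors $\beta\in\mathbb R^k$. Write $h_\beta=\Gamma\beta$ and define

$$Z_1=\sup_\beta\big|\|\Pi h_\beta\|-\sqrt\delta\big|,\qquad Z_2=\sup_{\beta,\ 1\le j\le k}\Big(\sqrt{\delta\varphi(t_{j-1}(\beta))}-\|P_j^\perp\Pi h_\beta\|\Big)_+.$$

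For a Krylov method, put $\mathcal L=\mathcal V_0+\operatorname{span}(\Gamma)$ and
$$Z_3=\sup_\beta\big(\sqrt{\nu\delta}-\operatorname{dist}(\Pi h_\beta,\mathcal L)\big)_+.$$

LEMMA 4.1. *Every $k$-product method satisfies $\mathbb E(Z_1+Z_2)\le C\sqrt{k\ln(2n)}$. A Krylov method of block size $b$ also satisfies $\mathbb EZ_3\le C\sqrt{b+k\ln(2n)}$.*

*Proof.* Take an $n^{-1/2}$-net of the unit sphere in $\mathbb R^k$ with at most $(3\sqrt n)^k$ points. Since $\Pi$ and $\psi$ are 1-Lipschitz, all three expressions under the suprema are $(\|\Gamma\|+\sqrt\delta)$-Lipschitz in $\beta$. Restricting to the net thus changes each expected supremum by at most 3. We prove Gaussian tail bounds for fixed $\beta$. A union bound and integration of the tails then give the lemma.

For $Z_1$, the tail bound follows from (2.2) and concentration.

For $Z_2$, fix $j$, and put $t=t_{j-1}(\beta)$ and $h'=\sum_{i<j}\beta_ig_i$. Given $\mathcal F_{j-1}$, both $h'$ and $P_j$ are fixed, while $h_\beta$ has the law of $h'+\sqrt t\,g$. Let
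$$v(h')=\mathbb E_g\|\Pi(h'+\sqrt t\,g)-M_t(h')\|^2.$$
Centering is a contraction in $L^2$, so $\sqrt{v(h')}$ is 1-Lipschitz in $h'$. By (2.6), $\mathbb Ev(h')=\delta\varphi(t)$. Apply Lemma 2.1 conditionally on $\mathcal F_{j-1}$, and apply (2.2) and concentration to $\sqrt{v(h')}$. With probability at least $1-2e^{-s^2/2}$, we obtain
$$\|P_j^\perp\Pi h_\beta\|\ge\sqrt{\delta\varphi(t)}-\sqrt{k+1}-1-2s.$$

For $Z_3$, let $\mathcal V_\beta=\mathcal V_0+\{\Gamma c:c\perp\beta\}$. This subspace is independent of $h_\beta$, has dimension less than $b+k$, and satisfies $\mathcal L=\mathcal V_\beta+\mathbb Rh_\beta$. Set
$$F_\theta(h)=\cos\theta\,(\Pi h-\gamma h)+\sin\theta\;h.$$
For each $c\in\mathbb R$, the vector $\Pi h-\gamma h+ch$ equals $\sqrt{1+c^2}\,F_\theta(h)$ with $\theta=\arctan c$. Hence
$$\operatorname{dist}(\Pi h_\beta,\mathcal L)\ge\inf_\theta\operatorname{dist}(F_\theta(h_\beta),\mathcal V_\beta).$$
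The map $F_\theta$ is 3-Lipschitz. Since $\mathbb E\,g^{\rm T}(\Pi g-\gamma g)=0$, its total variance is $\nu\delta\cos^2\theta+n\sin^2\theta\ge\nu\delta$. Lemma 2.1 gives the required tail bound for each $\theta$. Finally, $F_\theta(h_\beta)$ is $3\|\Gamma\|$-Lipschitz in $\theta$. So it suffices to include $O(\sqrt n)$ equally spaced angles in the union bound. ∎

THEOREM 4.1. *Let $A$ have the law (1.2), and let $K$ be a nonzero closed convex cone.*

(i) *Every $k$-product method has $\operatorname{err}\ge\varepsilon_k/4-C\rho$.*

(ii) *Every $k$-product Krylov method of block size $b$ also has $\operatorname{err}\ge\nu/4-C(\rho+\sqrt{b/\delta})$.*

*Proof.* Choose unit vectors $\beta$ and $y$ with $a=\|a\|\beta$ and $\Pi h_\beta=\|\Pi h_\beta\|y$. Then $\|\Pi h_\beta-\sqrt\delta\,y\|\le Z_1$. Put $w=U\beta$, a unit vector with $x^{\rm T}w=\|a\|$. By (2.1),
$$S=\|a\|\,x^{\rm T}h_\beta\le\sqrt\delta\,(x^{\rm T}w)(x^{\rm T}y)+Z_1.$$
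Also $(x^{\rm T}w)(x^{\rm T}y)\le\|w+y\|^2/4=1-\|w-y\|^2/4$. Thus

$$1-\frac S{\sqrt\delta}\ge\frac{\|w-y\|^2}4-\frac{Z_1}{\sqrt\delta}.\tag{4.1}$$

For (i), let $z=(Z_1+Z_2)/\sqrt\delta$ and $\theta=\|w-y\|+z$. Put $s_j=\|P_j^\perp w\|=\sqrt{t_j(\beta)}$, so that $s_0=1$ and $s_k=0$. The definitions of $Z_1$ and $Z_2$ give
$$s_j\ge\|P_j^\perp y\|-\|w-y\|\ge\psi(s_{j-1})-\theta\qquad(1\le j\le k).$$

Let $r_j=1-\theta\sum_{i=1}^j\tau_i^{-1/2}$. We claim that $s_j\ge r_j\sqrt{\tau_j}$, which is true for $j=0$. If the claim holds for $j-1$, then $\psi(s_{j-1})\ge r_{j-1}\sqrt{\tau_j}$. Indeed, this follows from (2.7) when $r_{j-1}\ge0$ and is trivial otherwise. Subtracting $\theta$ proves the claim for $j$.

Since $s_k=0$, we have $r_k\le0$, that is, $\theta\ge\sqrt{\varepsilon_k}$. Therefore
$$\|w-y\|^2\ge(\sqrt{\varepsilon_k}-z)_+^2\ge\varepsilon_k-2z.$$
Insert this in (4.1), take expectations, and use Lemma 4.1 and (3.6).

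For (ii), equation (2.8) shows that $Au_j+g_j\in\operatorname{span}(u_1,\dots,u_j)$. By induction, all queries of a Krylov method lie in $\mathcal L$, and so does $w$. Hence
$$\|w-y\|\ge\operatorname{dist}(y,\mathcal L)\ge\sqrt\nu-(Z_1+Z_3)/\sqrt\delta,$$
and we conclude as in (i). ∎

For self-dual cones there is a lower bound that loses no constant factor on $\mathbb K^n$. Define

$$\Lambda_k=\max\Big\{2\sum_{j=1}^ky_{j-1}y_j:\ y=(y_0,\dots,y_k)\in\mathbb K^{k+1},\ \|y\|=1\Big\}.$$

THEOREM 4.2. *Let $A$ have the law (1.2), and let $1\le k<n$.*

(i) *If $K$ is self-dual, every $k$-product method satisfies*
$$\mathbb E\,q_A(x)\ge-\sqrt n\,\Lambda_k-C\sqrt{k\ln(2n)}.$$

(ii) *If $K=\mathbb K^n$, the value $\lambda_1^{(k+1)}$ produced by $k+1$ steps of LaLoEig with block size one [15, Algorithm 3.3] satisfies*
$$\mathbb E\big|\lambda_1^{(k+1)}+\sqrt n\,\Lambda_k\big|\le C\sqrt k.$$

(iii) *We have $2^{-k-3}\le1-\Lambda_k/\sqrt2\le2^{-k}$.*

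*Proof.* For (i), take a maximizer $y\ge0$ in the definition of $\Lambda_k$ and put $y_{k+1}=0$. The optimality conditions provide $t\in\mathbb R$ and $\mu\ge0$ with
$$y_1+\mu y_0=ty_0,\qquad y_{j-1}+y_{j+1}=ty_j\ \ (1\le j\le k),\qquad\mu(y_0^2-\tfrac12)=0.$$
All of $y_0,\dots,y_k$ are positive, since a zero would propagate through the recurrence to $y_0$. Put $r_j=y_j/y_{j-1}$ for $1\le j\le k+1$. Then
$$t=r_1+\mu,\qquad1/r_j=t-r_{j+1}\ \ (j\le k),\qquad\Lambda_k=t-\mu y_0^2=r_1+\mu/2.$$
Starting from $r_k>r_{k+1}=0$, downward induction gives $r_1>\dots>r_{k+1}$.

Now consider any method, and let $c=\Gamma^{\rm T}x/\sqrt n$. By (2.1) and $\delta=n/2$, we have $\|c\|\le1/\sqrt2+Z_1/\sqrt n$. The Gram matrix of $u_1,\dots,u_j,g_j/\sqrt n,\dots,g_k/\sqrt n$ differs from the identity in norm by at most
$$Z_4=\|\Gamma^{\rm T}\Gamma/n-I\|+\|R\|/\sqrt n,$$
because its off-diagonal block is a submatrix of $R/\sqrt n$. Therefore

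$$\sum_{i\le j}a_i^2+\sum_{i\ge j}c_i^2\le1+Z_4\qquad(1\le j\le k).\tag{4.2}$$

Let $\tilde c$ be the projection of $c$ onto the ball of radius $1/\sqrt2$ about the origin. It also satisfies (4.2), and $\|c-\tilde c\|\le Z_1/\sqrt n$. We obtain

$$\begin{aligned}2a^{\rm T}\tilde c&\le\sum_{j=1}^k\big(r_ja_j^2+\tilde c_j^2/r_j\big)\\&=\sum_{j=1}^k(r_j-r_{j+1})\Big(\sum_{i\le j}a_i^2+\sum_{i\ge j}\tilde c_i^2\Big)+\mu\|\tilde c\|^2\le\Lambda_k(1+Z_4).\end{aligned}$$

Thus $2S\le\sqrt n\,\Lambda_k(1+Z_4)+2Z_1$. Since $\Lambda_k\le2$ and $\mathbb EZ_4\le C\sqrt{k/n}$, Lemmas 2.2 and 4.1 give (i).

For (ii), use the basis (3.7) with $u_1=e_1$ and $k+1$ vectors. As observed in [15, section 3.3], a vector in their span belongs to $\mathbb K^n$ exactly when its coordinate vector belongs to $\mathbb K^{k+1}$. In this basis the compression of $-A$ is the tridiagonal matrix of Trotter [13], with diagonal entries $\sqrt2R_{jj}$ and off-diagonal entries $\chi_j$. By Lemma 2.2 and (3.8), its mean distance in norm from the tridiagonal matrix with zero diagonal and off-diagonal entries $\sqrt n$ is at most $C\sqrt k$. This proves (ii).

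For (iii), let $y$ be feasible, put $y_{k+1}=0$, and set $d_j=y_{j-1}/\sqrt2-y_j$. Expanding the squares gives
$$1-\sqrt2\sum_{j=1}^ky_{j-1}y_j=\Big(y_0^2-\frac12\Big)+\sum_{j=1}^{k+1}d_j^2.$$
The sum $\sum_{j=1}^{k+1}2^{-(k+1-j)/2}d_j$ telescopes to $2^{-(k+1)/2}y_0$. By the Cauchy–Schwarz inequality, $\sum d_j^2\ge2^{-k-2}y_0^2\ge2^{-k-3}$. For the upper bound, take $y_j=2^{-(j+1)/2}$ for $j<k$ and $y_k=2^{-k/2}$. The right side of the identity is then $(2-\sqrt2)2^{-k}$. ∎

*Remark* 4.1. Fix $k$ and let $n\to\infty$. By Corollary 3.1, every $k$-product method on a self-dual cone has error at least $1-\Lambda_k/\sqrt2-o(1)$. LaLoEig reaches this value on $\mathbb K^n$ with $k+1$ products. So no method saves more than one product on the Lorentz cone, and no self-dual cone admits a faster rate.

For comparison, the extreme eigenvalues of the trailing block of $A/\sqrt n$ tend to $\pm2$. By the semicircle law, the trust-region multiplier tends to $3/\sqrt2$. With these values, the factor $\zeta_k^2$ in [15, Theorem 4.2] is of order $2^{-k}$. On these matrices, its rate therefore cannot be improved by any adaptive randomized method.

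## 5. Multiple Lorentz cones.

We now evaluate the bounds for $K=\mathbb K^d\times\dots\times\mathbb K^d\subset\mathbb R^n$, with $n/d$ factors. Let $\operatorname{err}^*_{k,n}$ be the infimum of the error over all $k$-product methods. For a standard Gaussian vector $(s,z)\in\mathbb R\times\mathbb R^{d-1}$, put $r=\|z\|$ and

$$\sigma_d=1-\frac{d-2}{2d}\,\mathbb E\Big(1-\frac{s^2}{r^2}\Big)_+,\qquad\nu_d=\frac12-\frac{(\mathbb E\max\{|s|,r\})^2}{2d}.\tag{5.1}$$

THEOREM 5.1. *Let $A$ have the law (1.2), fix $d\ge3$, and let $n\to\infty$ through multiples of $d$.*

(i) *We have $1/2<\sigma_d<1$ and*
$$\lim_{k\to\infty}\Big(\liminf_{n\to\infty}\operatorname{err}^*_{k,n}\Big)^{1/k}=\lim_{k\to\infty}\Big(\limsup_{n\to\infty}\operatorname{err}^*_{k,n}\Big)^{1/k}=\sigma_d.$$

(ii) *We have $0<\nu_d\le1/d$. Every sequence of Krylov methods with $b+k\ln n=o(n)$ satisfies $\liminf\operatorname{err}\ge\nu_d/4$.*

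*Proof.* The projection acts factor by factor. Hence $\delta=n/2$, and $\varphi,\varepsilon_k,\sigma,\nu$ are those of the single cone $\mathbb K^d$.

The projection onto $\mathbb K^d$ is the identity for $s>r$ and zero for $s<-r$. For $|s|<r$ it equals $\frac{s+r}2(1,z/r)$. In this last region its Jacobian has the eigenvalues $0$ and $1$, and the eigenvalue $(1+s/r)/2$ with multiplicity $d-2$. Thus
$$\operatorname{tr}(J-J^2)=\frac{d-2}4\Big(1-\frac{s^2}{r^2}\Big)_+,$$
and (2.4) gives $\sigma=\sigma_d$. The inequalities $1/2<\sigma_d<1$ are immediate from (5.1).

Since $\tau_j\le\sigma_d^j\to0$, we have $\tau_{j+1}/\tau_j\to\varphi'(0)=\sigma_d$. Also $\tau_k/k^2\le\varepsilon_k\le\tau_k$, so $\varepsilon_k^{1/k}\to\sigma_d$. For fixed $k$ we have $\rho\to0$, and Theorems 3.1 and 4.1(i) prove (i).

By symmetry, the mean of the projection onto $\mathbb K^d$ lies on the axis. Its length is
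$$\tfrac12\mathbb E\big[(s+r)_++(s-r)_+\big]=\tfrac12\mathbb E\max\{|s|,r\}.$$
Hence (2.6) gives $\nu=\nu_d$. This number is positive because the projection is not affine. It is at most $1/d$ because $(\mathbb Er)^2\ge\mathbb Er^2-1=d-2$. Theorem 4.1(ii) completes the proof. ∎

The expectations in (5.1) reduce to integrals over the angle with the axis, whose density is proportional to $\sin^{d-2}\theta$. Table 5.1 lists their values for $d=3,4$ and their limits. The third column, $1/\log_{10}(1/\sigma_d)$, is the asymptotic number of products an optimal method spends on each decimal digit.

TABLE 5.1. *Optimal convergence factors and Krylov obstructions for products of $d$-dimensional Lorentz cones.*

| $d$ | $\sigma_d$ | Products per digit | $\nu_d$ |
|---|---|---|---|
| $3$ | $1-\frac{\sqrt2-\ln(1+\sqrt2)}6\approx0.911$ | $24.8$ | $\frac12-\frac{(\pi+4)^2}{48\pi}\approx0.162$ |
| $4$ | $1-\frac1{2\pi}\approx0.841$ | $13.3$ | $\frac12-\frac9{8\pi}\approx0.142$ |
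| $d\to\infty$ | $1/2$ | $3.3$ | $0$ |

## 6. Concluding remarks.

For GOE matrices, and up to the remainder $\rho$, the best error attainable in (1.1) is determined within absolute constant factors by the iterates of one scalar function of the cone. In the high-dimensional limit, single-vector LaLoEig is optimal on the Lorentz cone to within one product. On a product of many Lorentz cones of fixed dimension $d\ge3$, geometric convergence is still possible. However, its factor is exactly $\sigma_d>1/2$, and it requires queries outside any block Krylov subspace of bounded block size.

The methods of section 3 are tuned to (1.2), and we claim no guarantee for them on other matrices. Two questions remain open. One is whether the same factors govern errors far below $\rho$. The other is to find the optimal rates for the shifted Wishart matrices that form the second test family of [15].
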